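\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\ub}{\underline b}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stopping an Octopus Tentacle in Finite Time by a Bounded Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the planar octopus tentacle model of Cacace, Lai and Loreti: a frictionless, inextensible elastic string with a penalized curvature constraint and a bounded curvature control, whose strength is positive except possibly at the tip. Fix an equilibrium held by a Lipschitz, nonsaturated control, and any bound on the initial energy. We construct a switching feedback, arbitrarily close to that control in the uniform norm, for which the system has global weak solutions satisfying an energy inequality. Under a Dini condition on the muscle strength at the tip, every such solution reaches the equilibrium and stops there in finite time. The condition allows zeros of infinite order, including the one used in the simulations of the original model. Without it, the energy still decays faster than any exponential. Uniqueness of solutions is not claimed. Under the Dini condition we also obtain exact controllability in large time, in the class of weak solutions, between any two states of finite energy, and we construct stopping motions for the exact curvature constraint.
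\end{abstract}
\maketitle

\section{Introduction}
An octopus can send an arm towards an object and hold it still there, although the arm has no skeleton and bends at every point. Doing the same with actuators of limited strength is a basic task of soft robotics \cite{DDR}. Cacace, Lai and Loreti \cite{CLL} proposed a continuous model for this task and computed its equilibria. They then asked how to bring the tip to a target and stop the whole tentacle, and approached the question through formal optimality conditions and simulations. This leaves open whether the motion exists for all times, and whether bounded muscles can stop it at all. Here we construct a feedback under which both are true, for large data and with no help from friction.

We first recall the model. The tentacle is a curve $q(s,t)\in\RR^2$, $s\in[0,1]$, with tension $\sigma$ and curvature $\kappa=q_s\times q_{ss}$, governed by
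\begin{equation}\label{sys}
\left\{\begin{array}{l}
\rho q_{tt}=(\sigma q_s-Hq_{ss}^\bot)_s-(Gq_{ss}+Hq_s^\bot)_{ss}\\
|q_s|^2=1
\end{array}\right.
\qquad
\begin{array}{l}
G=\varepsilon+\nu(\kappa^2-\omega^2)_+\,,\\
H=\mu(\omega u-\kappa)\,.
\end{array}
\end{equation}
Here $(a_1,a_2)^\bot=(a_2,-a_1)$ and $a\times a'=a\cdot a'^\bot$. The base is clamped, $q(0,t)=0$ and $q_s(0,t)=(0,-1)$, and the tip is free. The coefficients are functions of $s$:
\begin{itemize}
\item[-] $\rho$ is the mass density and $\varepsilon$ is the bending stiffness;
\item[-] $\omega$ is a curvature threshold and $\nu$ is the penalty for exceeding it;
\item[-] $\mu$ weights the control $u(s,t)\in[-1,1]$, so that $b:=\mu\omega$ is the muscle strength.
\end{itemize}
For $\nu\equiv0$ this is Euler's dynamic elastica, driven by a distributed moment. Our standing assumption is:
\begin{itemize}
\item[(A)] all five coefficients are Lipschitz on $[0,1]$; $\rho,\varepsilon,\omega>0$ on $[0,1]$; $\mu>0$ on $[0,1)$; either $\nu>0$ on $[0,1]$ or $\nu\equiv0$.
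\end{itemize}
The muscles may therefore vanish at the tip, as \cite{CLL} requires. To stop in finite time we use the Dini condition
\begin{equation}\tag{D}
\int_0^1x\,|\log\ub(x)|\,dx<\infty\,,\qquad\mbox{where}\quad \ub(x):=\min_{0\le s\le1-x}b(s)\,.
\end{equation}
It holds whenever $\mu(s)\ge c\exp(-(1-s)^{-a})$ with $a<2$. In particular it holds for the coefficient $\mu(s)=(1-s)\exp(-0.1s^2/(1-s^2))$ of the simulations in \cite{CLL}.

A stationary control $u^e$ holds the equilibrium $q^e$ with curvature $\kappa^e=bu^e/(\varepsilon+\mu)$, see \cite[Proposition 1]{CLL}. We denote by $E$ the energy relative to $q^e$. It is finite when the velocity is in $L^2$ and the curvature is in $L^4$ (in $L^2$ if $\nu\equiv0$). By a \emph{dissipative solution} we mean a weak solution that satisfies the energy inequality starting from time zero and from each switching time of the feedback. Precise definitions are given in Sections \ref{Sec:Weak}, \ref{Sec:Law} and \ref{Sec:Switch}.

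\begin{theorem}\label{main}
Assume {\rm(A)}. Let $u^e$ be Lipschitz with $\|u^e\|_\infty<1$, let $0<\delta\le1-\|u^e\|_\infty$ and let $\bar E>0$. The feedback of Algorithm \ref{ALG} has the following properties, for every initial state with $E\le\bar E$.
\begin{itemize}
\item[(i)] The closed loop has a dissipative solution on $[0,\infty)$. Every such solution satisfies $|u-u^e|\le\delta$, and $E(t)\le C_\lambda e^{-\lambda t}$ for each $\lambda>0$.
\item[(ii)] If {\rm(D)} holds, there is a time $T_*<\infty$, the same for all these initial states, such that every dissipative solution satisfies
$$q(\cdot,t)=q^e\,,\qquad q_t(\cdot,t)=0\qquad\mbox{for all }t\ge T_*\,.$$
\end{itemize}
The parameters of the feedback and the time $T_*$ do not change when $\nu$ is multiplied by a positive constant.
\end{theorem}

We do not prove uniqueness, which is why the conclusions are stated for every dissipative solution. The next two results assert the existence of a controlled motion.

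\begin{theorem}\label{exact}
Assume {\rm(A)} and {\rm(D)}, and let $0<\delta\le1$. Any two states of finite energy are joined, in every sufficiently large time, by a weak solution of \eqref{sys} with $|u|\le\delta$.
\end{theorem}

\begin{theorem}\label{hard}
Assume {\rm(A)} and {\rm(D)}, and take $u^e,\delta$ as in Theorem \ref{main}. Replace the penalty $\nu$ by the exact constraint $|\kappa|\le\omega$. From every state of finite energy satisfying the constraint there starts a weak solution, in the sense of the variational inequality \eqref{VI}, that has $|u-u^e|\le\delta$ and comes to rest at $q^e$ in finite time.
\end{theorem}

Two obstacles have to be overcome. The first is that the energy gives no compactness, since \eqref{sys} is nonlinear in both the curvature and the velocity. Bounded muscles cannot simply imitate internal friction, because its moment, proportional to $\kappa_t$, is not bounded by the energy. We observe that a weaker damping, which controls $2/3$ of a derivative of the velocity, has a moment that is bounded pointwise in terms of the energy. This damping suffices to construct solutions.

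The second obstacle is the tip. The muscles can produce a strong drag and a strong restoring force only on a piece $[0,1-\ell]$, and the remaining piece is almost passive. A multiplier generated by dilations about the tip shows that energy leaves this piece in a time of order $\ell^2$. The identity behind it requires an exact cancellation between inertial terms that have no separate meaning at the energy level, and $2/3$ of a derivative is enough to justify it. As the energy falls we decrease $\ell$. A front of increased stiffness thus travels towards the tip, and (D) makes it arrive in finite time. The law resembles the wave of muscle activation recorded in reaching octopus arms \cite{GFFH}.

We now compare these results with earlier work.

\medskip
\noindent\emph{Inextensible beams.} Caflisch and Maddocks \cite{CM} obtained global solutions for the planar elastica with rotary inertia, which makes the equation semilinear. Without rotary inertia, Burchard and Thomas \cite{BT} proved local well-posedness for closed loops. The closest result for a cantilever is due to Deliyianni and Webster \cite{DW}. They treat a cubic truncation of the equations with Kelvin--Voigt damping, and prove global existence and exponential decay for small data. We know of no published theorem on global existence or stabilization for \eqref{sys}.

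\medskip
\noindent\emph{Control of soft arms.} Optimal reaching and grasping for the present model are studied further in \cite{CLL2}. For Cosserat rods, which can stretch and shear, Rodriguez and Leugering \cite{RL} proved local exponential stabilization from the boundary. Chang et al.\ \cite{Ch} designed an energy shaping feedback with unrestricted forces, leaving open the compactness needed in their LaSalle argument. Controllability is assumed in \cite{W}, and it is proved in \cite{Th} under full actuation with no bound on the controls.

\medskip
\noindent\emph{Methods.} We borrow the multiplier method \cite{K}, the monotonicity method \cite{Li}, and the idea of Constantin, E and Titi \cite{CET} that fractional regularity makes a conservation law valid for weak solutions. Raising the gain on a summable sequence of time intervals is the approach to finite-time stabilization of Coron and Nguyen \cite{CN}. Condition (D) has the same form as the condition of Belaud and Shishkov \cite{BS} for extinction in heat equations with degenerate absorption.

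\medskip
Section \ref{Sec:Model} sets up the weak formulation. Section \ref{Sec:Fixed} introduces the feedback with fixed gains and constructs solutions. Section \ref{Sec:Decay} contains the multiplier identity and the decay estimate. The three theorems are proved in Section \ref{Sec:Stop}.

\section{A weak formulation of the tentacle model}\label{Sec:Model}
In this section we eliminate the tension and write \eqref{sys} as one scalar balance law that makes sense at finite energy. From now on (A) holds and $u^e$ is fixed as in Theorem \ref{main}.

We set $p=4$ if $\nu>0$ and $p=2$ if $\nu\equiv0$, and $p'$ is the conjugate exponent. We write $x=1-s$ for the distance from the tip, $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\int$ for the integral over $s\in(0,1)$. A function $k$ is \emph{clamped} if $k(0)=k_s(0)=0$.

\subsection{States}
We describe the shape by the clamped function $y$ with
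$$y_{ss}=z:=\kappa-\kappa^e\,.$$
It determines the angle $\theta=\int_0^s\kappa$, the tangent $q_s=(\sin\theta,-\cos\theta)$, the normal $n=(\cos\theta,\sin\theta)$, and hence $q$. For $k\in L^2(0,1)$ let
\begin{equation}\label{J}
Jk:=kn+\int_0^sk\kappa\,q_s\,d\xi\,.
\end{equation}
If $k\in H^1$ and $k(0)=0$, then $Jk=\int_0^sk_sn\,d\xi$. Therefore $q_t=Jy_t$ along a smooth motion.

A \emph{state} is a pair $(y,w)$ with $y\in W^{2,p}$ clamped and $w\in L^2$, where $w$ stands for $y_t$. Its velocity, and the linear and angular momenta of the piece $[s,1]$, are
$$v=Jw\,,\qquad P=\int_s^1\rho v\,d\xi\,,\qquad L=\int_s^1P\cdot n\,d\xi=\int_s^1\rho(\xi)\big(q(\xi)-q(s)\big)\times v(\xi)\,d\xi\,.$$
We denote tangential and normal components by the indices $1$ and $2$. Then $v\times P=v_1P_2-v_2P_1$ and $L_s=-P_2$. Differentiating the definitions gives
\begin{equation}\label{rel}
\partial_sv_1=\kappa v_2\,,\quad\partial_s(w-v_2)=\kappa v_1\,,\quad
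\partial_sP_1=\kappa P_2-\rho v_1\,,\quad\partial_sP_2=-\kappa P_1-\rho v_2\,,
\end{equation}
with $v_1=w-v_2=0$ at $s=0$. By \eqref{J} and \eqref{rel}, for each $a\le1$ the norms of $v$ and $w$ in $L^2(0,a)$ differ at most by a factor $1+\|\kappa\|$. Moreover,
\begin{equation}\label{PL}
|P(s)|\le C\sqrt x\,\|v\|_{L^2(s,1)}\,,\qquad\|L_{ss}\|\le C(1+\|\kappa\|)\|v\|\,,\qquad L(1)=L_s(1)=0\,.
\end{equation}
Two integrations by parts give, for clamped $k\in H^2$,
\begin{equation}\label{dual}
\int Lk_{ss}=\int\rho\,Jw\cdot Jk\,.
\end{equation}

\subsection{Energy and equations of motion}
The relative energy of a state is
$$E=\int\Big(\frac12\rho|v|^2+W(s,z)\Big)\,,\qquad
W(s,z)=\frac12(\varepsilon+\mu)z^2+\frac14\nu\big((\kappa^e+z)^2-\omega^2\big)_+^2\,.$$
Let $f=\partial_zW$, and let $W_s$ be the derivative of $W$ in $s$ at fixed $z$. The function $f(s,\cdot)$ is strongly monotone, $W$ is comparable to $z^2+|z|^p$, and $|f|+|\partial_sf|\le C(1+|z|^{p-1})$. We also have
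\begin{equation}\label{W}
fz\ge2W\ge cz^2\,,\qquad|W_s|\le Cfz\,,\qquad|f|\le C(1+fz)\,,
\end{equation}
with constants that depend on $\nu$ only through $\|\nu_s/\nu\|_\infty$.

To check \eqref{W}, call $W^\nu$ the second term of $W$. It vanishes for $|z|\le c_0:=\min(\omega-|\kappa^e|)$, and $c_0>0$. This gives the third inequality. The square root of $W^\nu$ is convex in $z$ and vanishes at zero, so $z\partial_zW^\nu\ge2W^\nu$, which gives the first. The second follows from $|W^\nu_s|\le C(W^\nu+|\partial_zW^\nu|)$ and $c_0|\partial_zW^\nu|\le z\partial_zW^\nu$.

Now consider a smooth motion. The bending moment is
$$m:=G\kappa-H=f(s,z)+\Gamma\,,\qquad\mbox{where}\quad\Gamma:=b\,(u^e-u)\,.$$
With $\tilde\sigma=\sigma-H\kappa+m\kappa$, system \eqref{sys} reads $\rho q_{tt}=(\tilde\sigma q_s-m_sn)_s$. The free end conditions are $m=m_s=\tilde\sigma=0$. When $\mu(1)=\mu_s(1)=0$, they reduce to the conditions $q_{ss}=q_{sss}=0$ and $\sigma=0$ of \cite{CLL}. Integration over $[s,1]$ gives $P_t=m_sn-\tilde\sigma q_s$, whose tangential part only defines the tension. Since $n_t=-\theta_tq_s$ and $v_s=\theta_tn$, we have
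\begin{equation}\label{virt}
(L_t+v\times P)_s=-n\cdot P_t\,,\qquad\mbox{hence}\qquad
\int(L_t+v\times P)k_{ss}=\int\rho q_{tt}\cdot Jk
\end{equation}
for clamped $k$. Thus \eqref{sys}, with its boundary conditions, is equivalent to
\begin{equation}\label{eq}
L_t+v\times P+f(s,z)+\Gamma=0\,.
\end{equation}

\subsection{Weak solutions}\label{Sec:Weak}
Let $u$ be bounded. A \emph{weak solution} on $[0,T]$ is a clamped function
\begin{equation}\label{regy}
y\in L^\infty(0,T;W^{2,p})\cap W^{1,\infty}(0,T;L^2)
\end{equation}
such that \eqref{eq} holds in the sense of distributions, with $w=y_t$. Mollifying $y$ in time shows that $q_t=Jy_t$ still holds. By \eqref{PL} and \eqref{eq},
\begin{equation}\label{regL}
L\in L^\infty(0,T;H^2)\cap W^{1,\infty}(0,T;L^{p'})\,.
\end{equation}
In particular $y$ and $L$ are continuous in time with values in $C^1[0,1]$. The next lemma recovers the state from these two functions.

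\begin{lemma}\label{lsc}
Let $(y_N,w_N)$ be states with bounded energy, such that $y_N\to y$ in $C^1$ and $L_N\to L$ uniformly. There is a unique $w\in L^2$ such that $L$ is the angular momentum of $(y,w)$, and $E(y,w)\le\liminf E(y_N,w_N)$.
\end{lemma}
\begin{proof}
For $k\in C_c^\infty((0,1])$ we have $J_Nk=\int_0^sk_sn_N\to Jk$ uniformly. By \eqref{dual},
$$\Big|\int Lk_{ss}\Big|\le\|\sqrt\rho\,Jk\|\,\liminf\|\sqrt\rho\,v_N\|\,.$$
The right-hand side of \eqref{dual} is an equivalent scalar product on $L^2$. The Riesz theorem therefore gives a unique $w$ satisfying \eqref{dual} for all such $k$, and $\|\sqrt\rho\,Jw\|\le\liminf\|\sqrt\rho\,v_N\|$. Since $k_{ss}$ is an arbitrary test function, $L$ is the angular momentum of $(y,w)$. The potential energy is lower semicontinuous by convexity.
\end{proof}

A weak solution thus has a state at \emph{every} time, and $E(t)$ is lower semicontinuous. Initial and final conditions refer to this state. Weak solutions with matching states can be concatenated.

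We shall test \eqref{eq} by the following product rule. Let $\tilde y$ and $\tilde L$ have the regularity \eqref{regy} and \eqref{regL}. Suppose that at each endpoint one of them vanishes together with its $s$-derivative. Then $\int\tilde L\tilde y_{ss}$ is Lipschitz in time and
\begin{equation}\label{prod}
\frac d{dt}\int\tilde L\tilde y_{ss}=\int\tilde L_t\tilde y_{ss}+\int\tilde L_{ss}\tilde y_t\,.
\end{equation}
Indeed, its increment from $t$ to $t'$ is $\int(\tilde L(t')-\tilde L(t))\tilde y_{ss}(t')+\int\tilde L_{ss}(t)(\tilde y(t')-\tilde y(t))$, and $\tilde y_{ss}$ is weakly continuous in $L^p$.

\section{A feedback with fixed gains}\label{Sec:Fixed}
Here we define the law used between two switching times, and we solve the corresponding closed loop by approximating the tentacle with finitely many segments.

\subsection{The control law}\label{Sec:Law}
Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the scalar product and the norm of $H^{2/3}(\RR)$. The scalar product extends to a pairing of $L^2(\RR)$ with $H^{4/3}(\RR)$. Functions on $(0,1)$ are extended by zero, and we set $k^s(\xi)=(\xi-s)_+$.

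We fix $\psi\in C_c^\infty(\RR)$ with $0\le\psi\le1$, positive on $[0,1)$ and zero on $[1,\infty)$, such that
\begin{equation}\label{psi}
\|\psi k^s\|_{H^{4/3}}\le b(s)\quad\mbox{for }0\le s<1\,,\qquad
\|\psi k\|_*\le\|k_s\|\quad\mbox{for }k\in H^1,\ k(0)=0\,.
\end{equation}
To construct it, take nonnegative $\psi_i\in C_c^\infty(-1,1-2^{-i-1})$ that are positive on $[0,1-2^{-i}]$, $i\ge1$. The second derivative of $\psi_ik^s$ is a measure, bounded uniformly in $s$. As $4/3<3/2$, the Fourier transform shows that $A_i:=\sup_s\|\psi_ik^s\|_{H^{4/3}}$ is finite. Also, $\psi_ik^s\not\equiv0$ implies $b(s)\ge\ub(2^{-i-1})$. Hence $\psi=\sum c_i\psi_i$ works, provided the $c_i>0$ satisfy $c_iA_i\le2^{-i}\ub(2^{-i-1})$ and $\sum c_i\|\psi_i\|_{C^i}$ is small enough.

The law has three parameters, $0<\ell\le1/4$, $0<g\le\ell^{-2}$ and $0<\alpha\le1$. Let $S=(0,1-\ell)$ and let $\|\cdot\|_S$ be the norm of $L^2(S)$. Given a state $(y,w)$, we define
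\begin{equation}\label{law}
\Phi(k):=\int_S(gw+g^2y)k\,ds+\alpha\langle\psi w,\psi k\rangle_*\,,\qquad
\Gamma(s):=\Phi(k^s)\,,\qquad u:=u^e-\frac\Gamma b\,.
\end{equation}
The muscles thus imitate a drag and a spring on $S$, together with a fractional damping. The associated energy and dissipation are
$$\EE=E+\frac12g^2\|y\|_S^2\,,\qquad D=g\|w\|_S^2+\alpha\|\psi w\|_*^2\,.$$

A clamped $k\in H^2$ equals $\int k^sk_{ss}(s)\,ds$, so $\int\Gamma k_{ss}=\Phi(k)$. Together with \eqref{psi}, this yields
\begin{gather}
|\Gamma|\le\big(g\|w\|+g^2\|y\|_S\big)\mathbf 1_S+\alpha\|w\|\,b\,,\qquad
\|\Gamma_s\|\le g\|w\|+g^2\|y\|_S+\alpha\|\psi w\|_*\,,\label{Gam}\\
\Big|\Phi(k)-g^2\int_Syk\,ds\Big|\le\sqrt D\,\big(\sqrt g\,\|k\|+\|k_s\|\big)\qquad\mbox{for }k\in H^1,\ k(0)=0\,.\label{Phi}
\end{gather}
In particular $u$ is bounded when the energy is. By scaling, $\|y\|_{L^2(1-\ell,1)}\le C\|y\|_{L^2(1-2\ell,1-\ell)}+C\ell^2\|z\|$. Since $g\ell^2\le1$, it follows that
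\begin{equation}\label{gy}
g\|y\|\le C\sqrt\EE\,.
\end{equation}

A \emph{dissipative solution} with parameters $(\ell,g,\alpha)$ is a weak solution of \eqref{eq}, \eqref{law} such that
\begin{equation}\label{en}
\EE(t)+\int_0^tD\,dt'\le\EE(0)\qquad\mbox{for every }t\,.
\end{equation}
Smooth solutions satisfy \eqref{en} with equality, by \eqref{virt} with $k=w$.

\subsection{Existence of solutions}
The equation controls the time derivative of $L$, but not that of $v$. The following lemma makes up for this.

\begin{lemma}\label{comp}
Let $(y_N(t),w_N(t))$, $0\le t\le T$, be states with $w_N=\partial_ty_N$ a.e., such that $\sup_t(\|z_N\|+\|w_N\|)$ and $\int_0^T\|\psi w_N\|_*^2\,dt$ are bounded. Suppose that $y_N(t)\to y(t)$ and $L_N(t)\to L(t)$ in $C^1$ for every $t$. Then $L$ is the angular momentum of $(y,y_t)$ for a.e.\ $t$, and
$$w_N\to y_t\ \mbox{ in }L^2((0,a)\times(0,T))\ \mbox{ for all }a<1\,,\qquad
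v_N\times P_N\to v\times P\ \mbox{ in }L^2((0,1)\times(0,T))\,.$$
\end{lemma}
\begin{proof}
Let $w(t)$ be given by Lemma \ref{lsc}, used with $\nu\equiv0$. It is measurable in $t$, being the limit of its finite dimensional Riesz approximations.

Fix $t$ and a subsequence along which $\|\psi w_N(t)\|_*$ is bounded. Along a further subsequence, $w_N(t)$ converges to some $\tilde w$, weakly in $L^2(0,1)$ and strongly in each $L^2(0,a)$. Since $\kappa_N(t)\rightharpoonup\kappa(t)$, formula \eqref{J} shows that $v_N(t)\to J\tilde w$ in the same sense. Then $P_N(t)$ converges uniformly, and $L(t)$ is the angular momentum of $(y(t),\tilde w)$. Hence $\tilde w=w(t)$. As $|P_N|\le C\sqrt x$, the product $v_N\times P_N$ converges in $L^2(0,1)$.

Consider the uniformly bounded functions
$$d_N(t)=\|w_N-w\|_{L^2(0,a)}+\|v_N\times P_N-v\times P\|\,.$$
We have shown that $d_N\mathbf 1_{\{\|\psi w_N\|_*\le A\}}\to0$ pointwise, for each $A$. The set of times where $\|\psi w_N\|_*>A$ has measure at most $C/A^2$. So $d_N\to0$ in $L^2(0,T)$, and in particular $w=y_t$.
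\end{proof}

\begin{proposition}\label{exist}
For all parameters $(\ell,g,\alpha)$ and every initial state there is a dissipative solution on $[0,\infty)$.
\end{proposition}
\begin{proof}
Let $V_N$ be the space of clamped functions whose second derivative is constant on each dyadic interval of length $2^{-N}$. We look for $y_N(t)\in V_N$ such that
\begin{equation}\label{gal}
\int\big(\partial_tL_N+v_N\times P_N+f(s,z_N)+\Gamma_N\big)k_{ss}=0\qquad\mbox{for all }k\in V_N\,,
\end{equation}
with initial data converging to the given state in $W^{2,p}\times L^2$. By \eqref{virt}, this is a second order ordinary differential system, with locally Lipschitz coefficients and a positive definite mass matrix. The choice $k=w_N$ gives \eqref{en} with equality, so $y_N$ is global.

Fix $T>0$; a diagonal argument will then cover all $T$. The functions $y_N$ are bounded in \eqref{regy} and $L_N(t)$ is bounded in $H^2$. By \eqref{gal}, the functions $\int L_Nk_{ss}$, $N\ge M$, are uniformly Lipschitz in time for each fixed $k\in V_M$. Along a subsequence, $y_N\to y$ and $L_N\to L$ in $C([0,T];C^1)$, and $f(s,z_N)\rightharpoonup\bar f$ weakly-$*$ in $L^\infty(0,T;L^{p'})$. Lemma \ref{comp} applies. By linearity and \eqref{Gam}, $\Gamma_N\rightharpoonup\Gamma$ in $L^2(0,T;H^1)$, with $\Gamma$ given by \eqref{law}. We obtain
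\begin{equation}\label{bar}
L_t+v\times P+\bar f+\Gamma=0\,.
\end{equation}
The initial state is attained, and \eqref{en} follows from Lemma \ref{lsc} and the convexity of $D$.

It remains to identify $\bar f$. Let $x_N$ be the step function equal to the mean of $x=1-s$ on each dyadic interval. Taking $k_{ss}=x_Nz_N$ in \eqref{gal}, we get
\begin{equation}\label{minty}
\int_0^T\!\!\int x_Nf(s,z_N)z_N=-\Big[\int x_NL_Nz_N\Big]_0^T
+\int_0^T\!\!\int x_N\Big(L_N\partial_tz_N-(v_N\times P_N+\Gamma_N)z_N\Big)\,.
\end{equation}
We claim that $x_N$ can be replaced by $x$ on the right, with an error tending to zero. Only the term with $\partial_tz_N=\partial_s^2w_N$ needs an argument. On each dyadic interval this function is constant and $x-x_N$ has mean zero, while $L_N$ is uniformly Lipschitz. The error is therefore at most $C4^{-N}\|\partial_s^2w_N\|_{L^1}$, with the norm taken in space and time. Elements of $V_N$ are piecewise quadratic, so $4^{-N}\|k_{ss}\|_{L^1}\le C\|k\|_{L^1}$ on $V_N$. For $M<N$ the error is thus at most
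$$C\|w_N-w_M\|_{L^1}+C4^{-N}\|\partial_s^2w_M\|_{L^1}\,.$$
By Lemma \ref{comp}, $w_N$ converges in $L^1$. Letting $N\to\infty$ and then $M\to\infty$ proves the claim.

Now $\int xL_N\partial_tz_N=\int(xL_N)_{ss}w_N$ and $\int x\Gamma_Nz_N=-\int(x\Gamma_N)_s\partial_sy_N$. Since $xw_N$ converges strongly in $L^2$, every term on the right of \eqref{minty} is a product of a strongly and a weakly convergent factor. By \eqref{bar} and \eqref{prod} with $\tilde L=xL$, $\tilde y=y$, the limit equals $\int_0^T\!\int x\bar fz$. Consequently
$$\int_0^T\!\!\int x_N\big(f(s,z_N)-f(s,z)\big)(z_N-z)\to0\,.$$
Since $x_N\ge x/2$ and $f$ is strongly monotone, $z_N\to z$ in measure. Hence $\bar f=f(s,z)$.
\end{proof}

\section{The decay estimate}\label{Sec:Decay}
In this section $y$ is an arbitrary dissipative solution on $[0,T]$. We first show that its curvature gains half a derivative. We use this to prove a multiplier identity, and then we estimate the time integral of the energy.

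\subsection{Regularity of the curvature}
For $h>0$ let $\Delta_h\varphi(s)=\varphi(s+h)-\varphi(s)$ and $\partial^h=\Delta_h/h$, and set
$$\Theta_h:=\big(f(s,z(s+h))-f(s,z(s))\big)\Delta_hz\ \ge\ c|\Delta_hz|^2\,.$$

\begin{lemma}\label{reg}
Let $I\Subset(0,1)$ be an interval and $Q=I\times(0,T)$. Then $v_2\in L^2(0,T;L^\infty(I))$, $\partial_sv_1\in L^2(Q)$ and, as $h\to0$,
$$\|\Delta_hv_2\|_{L^2(Q)}=O(h^{2/3})\,,\qquad\iint_Q\Theta_h=o(h)\,.$$
\end{lemma}
\begin{proof}
By \eqref{en} and the positivity of $\psi$, we have $w\in L^2(0,T;H^{2/3}(I))$ for every such $I$. Thus $w\in L^2(0,T;L^\infty(I))$ and $\Delta_hw=O(h^{2/3})$. Here and below, the orders of functions are measured in $L^2(Q)$.

By \eqref{rel}, $v_1$ is bounded and $w-v_2,P_1,P_2\in L^\infty(0,T;H^1)$. The assertions on $v_2$ and on $\partial_sv_1=\kappa v_2$ follow. Using \eqref{Gam} and $L_{ss}=\rho v_2+\kappa P_1$, we also get
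$$\Delta_h(v\times P+\Gamma)=O(h^{2/3})\,,\qquad\Delta_hL_{ss}=P_1(s+h)\,\Delta_hz+O(h^{1/2})\,.$$

Let $\zeta\in C_c^\infty(I)$. We apply \eqref{prod} with $\tilde L=\zeta^2\Delta_hL$ and $\tilde y=\Delta_hy$, and use \eqref{eq}:
$$\iint\zeta^2\Delta_h\big(f(s,z)\big)\Delta_hz=\Big[\int(\zeta^2\Delta_hL)_s\Delta_hy_s\Big]_0^T
+\iint(\zeta^2\Delta_hL)_{ss}\Delta_hw-\iint\zeta^2\Delta_h(v\times P+\Gamma)\Delta_hz\,.$$
The bracket is $O(h^2)$, so the right-hand side is at most $Ch^{2/3}\|\zeta\Delta_hz\|_{L^2(Q)}+Ch^{7/6}$. The left-hand side differs from $\iint\zeta^2\Theta_h$ by at most $Ch\|\Delta_hz\|_{L^p(Q)}=o(h)$, because $|\partial_sf|\le C(1+|z|^{p-1})$. Young's inequality now gives $\iint\zeta^2\Theta_h=o(h)$. Since $I$ and $\zeta$ are arbitrary, the lemma is proved.
\end{proof}

\subsection{A multiplier identity}
We test the equation with the rotation of the tangent by the angle $Xz$. Where $X=s-1$ and $\kappa^e=0$, this is the infinitesimal dilation about the tip, rescaled so as to preserve length.

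\begin{proposition}\label{mult}
Let $X\in C^\infty[0,1]$ vanish near $s=0$ and at $s=1$. Set $M=\int XzP_2$ and $k=\int_0^sXz\,d\xi$. Then $M$ is absolutely continuous on $[0,T]$ and
\begin{equation}\label{mor}
\begin{split}
\frac{dM}{dt}={}&-\int X_s\Big(\frac32\rho|v|^2+fz-W\Big)+\int X_{ss}\,v\cdot P\\
&+\int\Big(XW_s-\frac12X\rho_s|v|^2+(X\kappa^e)_s\,v\times P\Big)-\Phi(k)\,.
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
First let $X\in C_c^\infty(0,1)$. The function
$$k_h=\int_0^sX\partial^hy_s\,d\xi=X\partial^hy-\int_0^sX_s\partial^hy\,d\xi$$
is clamped and has the regularity \eqref{regy}. Below, $\iint$ is the integral over $(0,1)\times(0,t)$. By \eqref{prod} with $\tilde L=L$ and $\tilde y=k_h$,
$$\Big[\int XP_2\,\partial^hy_s\Big]_0^t=A_h-B_h-\int_0^t\Phi(k_h)\,dt'\,,$$
where
$$A_h=-\iint\Big((XP_2)_s\partial^hw+(v\times P)(X\partial^hz+X_s\partial^hy_s)\Big)\,,\qquad
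B_h=\iint f\,(X\partial^hz+X_s\partial^hy_s)\,.$$
As $h\to0$, the left-hand side tends to $M(t)-M(0)$. By \eqref{Phi}, the last term tends to $\int_0^t\Phi(k)\,dt'$.

\emph{The elastic terms.} By convexity,
$$0\le W(s,z(s+h))-W(s,z(s))-f(s,z(s))\Delta_hz\le\Theta_h\,.$$
By Lemma \ref{reg} we may therefore replace $f\partial^hz$ in $B_h$ by $h^{-1}(W(s,z(s+h))-W(s,z(s)))$. A change of variables moves the difference quotient from $z$ to $X(s)W(s,\cdot)$. Dominated convergence gives
$$B_h\to\iint\big(X_s(fz-W)-XW_s\big)\,.$$

\emph{The inertial terms.} In $A_h$ we insert
$$-(XP_2)_s=X\rho v_2+X\kappa P_1-X_sP_2\,,\qquad w=v_2+(w-v_2)\,,\qquad z=\kappa-\kappa^e\,,$$
and $v\times P=v_1P_2-v_2P_1$. Two groups of terms are delicate. For them we use the identity
$$\varphi\,\partial^h\tilde\varphi+\tilde\varphi\,\partial^h\varphi=\partial^h(\varphi\tilde\varphi)-h^{-1}\Delta_h\varphi\,\Delta_h\tilde\varphi\,.$$
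By Lemma \ref{reg}, $\Delta_hv_2$ and $\Delta_h\kappa$ are $o(h^{1/2})$ in $L^2$ near the support of $X$, and $\kappa v_2$ is in $L^2$ there. Hence
$$\iint X\rho v_2\,\partial^hv_2\to-\frac12\iint(X\rho)_sv_2^2\,,\qquad
\iint XP_1(\kappa\,\partial^hv_2+v_2\,\partial^h\kappa)\to-\iint(XP_1)_s\kappa v_2\,.$$
Each remaining term has the form $\iint\varphi\,\partial^h\tilde\varphi$, where one factor is in $L^2$ and the other has its $s$-derivative in $L^2$, so it converges. We find that $A_h$ tends to the integral of
$$-\tfrac12(X\rho)_sv_2^2-(XP_1)_s\kappa v_2+(X_sP_2)_sv_2-(XP_2)_s\kappa v_1+(Xv_1P_2)_s\kappa+(X\kappa^e_s-X_sz)\,v\times P\,.$$
When we expand by \eqref{rel}, the terms containing $\kappa^2$ cancel. What is left is
$$-\tfrac12(X\rho)_sv_2^2+X\rho v_1\partial_sv_1-X_s\rho v_2^2+X_{ss}v_2P_2-X_s\kappa(v_2P_1+v_1P_2)+(X\kappa^e)_s\,v\times P\,.$$
Again by \eqref{rel}, $\kappa(v_2P_1+v_1P_2)=(v_1P_1)_s+\rho v_1^2$. Integrating by parts, we conclude that
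$$A_h\to\iint\Big(-\frac12(X\rho)_s|v|^2-X_s\rho|v|^2+X_{ss}\,v\cdot P+(X\kappa^e)_s\,v\times P\Big)\,.$$
This proves the integrated form of \eqref{mor} for $X\in C_c^\infty(0,1)$.

\emph{The tip.} Fix a smooth $\chi:\RR\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For general $X$, apply the result to $X^h=X\chi(x/h)$. Since $X(1)=0$, we have $X^h\to X$ uniformly and $X^h_s\to X_s$ boundedly a.e. Moreover $X^h_{ss}-X_{ss}$ is $O(1/h)$ and is supported in $\{x\le2h\}$. By \eqref{PL},
$$\int|X^h_{ss}-X_{ss}|\,|v|\,|P|\le C\int_{\{x\le2h\}}|v|^2\to0\,.$$
All terms pass to the limit by dominated convergence.
\end{proof}

\subsection{Integrated decay}
We combine \eqref{mor} with an equipartition identity on $S$.

\begin{proposition}\label{decay}
For each $R>0$ there are $\eta_R\in(0,1/4]$ and $C_R>0$ with the following property. If $\ell\le\eta_R$ and $g\ell^2\le\eta_R$, then every dissipative solution with $\EE(0)\le R$ satisfies
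$$\int_0^T\EE\,dt\le\frac{C_R}g\,\EE(0)\,,\qquad
|u-u^e|\le C_R\sqrt{\EE(0)}\,\Big(\frac g{\ub(\ell)}+\alpha\Big)\,.$$
The constants do not depend on $T,\ell,g,\alpha$, and they depend on $\nu$ only through $\|\nu_s/\nu\|_\infty$.
\end{proposition}
\begin{proof}
In this proof $C$ has only the dependence allowed in the statement. By \eqref{en}, $\|\kappa\|\le C$. Hence $v$ and $w$ have comparable $L^2$ norms, both on $(0,1)$ and on $S$. The bound on $u$ follows from \eqref{Gam}. We set
$$\mathcal R:=(\ell+g\ell^2)\EE+\sqrt{\EE D/g}\,,\qquad\mbox{so that}\qquad\|v\|\big(\|v\|_S+\|w\|_S\big)\le C\mathcal R\,.$$

With $\chi$ as in the previous proof, choose
$$X=-x\big(1-\chi(x/\ell-1)\big)\,,\qquad\phi=\chi(x/\ell)\,.$$
Then $X_s=1$ for $x\le2\ell$ and $X=0$ for $x\ge3\ell$. Also $|X_s|\le C_0$ and $|X_{ss}|\le C_0/\ell$ for an absolute constant $C_0$. The function $\phi$ vanishes outside $S$ and equals $1$ for $x\ge2\ell$. Let $M$ and $k$ be as in Proposition \ref{mult}. Set $V=\int\phi Lz$, and let $\tilde k$ be the clamped function with $\tilde k_{ss}=\phi z$. By \eqref{prod},
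\begin{equation}\label{vir}
\frac{dV}{dt}=\int(\phi L)_{ss}w-\int\phi\,(v\times P)z-\int\phi fz-\Phi(\tilde k)\,.
\end{equation}
By \eqref{PL} and Poincar\'e's inequality on $\{x<2\ell\}$, we have $\|(\phi L)_{ss}\|\le C\|v\|$. Therefore
\begin{equation}\label{MV}
|M|\le C\ell^2\|z\|\,\|v\|\le C\EE/g\,,\qquad|V|=\Big|\int(\phi L)_{ss}y\Big|\le C\|v\|\,\|y\|_S\le C\EE/g\,.
\end{equation}

We next estimate the feedback terms. The functions $k$ and $\tilde k-y$ are supported in $\{x\le3\ell\}$, and
$$\|k\|+\|\tilde k-y\|\le C\ell^2\|z\|\,,\qquad\|k_s\|\le C\ell\|z\|\,.$$
By \eqref{gy}, $\|\tilde k\|\le C\sqrt\EE/g$. By interpolation, $\|\tilde k_s\|^2\le C\|\tilde k\|\,\|\tilde k_{ss}\|\le C\EE/g$. Thus \eqref{Phi} gives
$$|\Phi(k)|\le C\mathcal R\,,\qquad\Phi(\tilde k)\ge g^2\|y\|_S^2-C\mathcal R\,.$$

On the support of $X$ we have $|X|\le3\ell$ and $|P|\le C\sqrt\ell\,\|v\|$. The third integral in \eqref{mor} is therefore at most $C\ell(\EE+\int fz)$, by \eqref{W}. The second is at most $C\|v\|\,\|v\|_S$, because $X_{ss}$ is supported in $\{2\ell\le x\le3\ell\}\subset S$. Since $\frac12fz\le fz-W\le fz$, equations \eqref{mor} and \eqref{vir} yield
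\begin{align*}
\frac{dM}{dt}&\le-\frac32\int\rho|v|^2-\frac12\int_{\{x<2\ell\}}fz+C_0\int_{\{x>2\ell\}}fz+C\ell\int fz+C\mathcal R\,,\\
\frac{dV}{dt}&\le-\int_{\{x>2\ell\}}fz-g^2\|y\|_S^2+C\mathcal R\,.
\end{align*}
Let $Z=M+(C_0+1)V$. If $\eta_R$ is small enough, $fz\ge2W$ and Young's inequality give
$$\frac{dZ}{dt}\le-\frac12\EE+C\mathcal R\le-\frac14\EE+\frac CgD\,.$$
It remains to integrate in time and to use \eqref{MV} and \eqref{en}.
\end{proof}

\section{The stopping problem}\label{Sec:Stop}
We now let the gains depend on the energy and prove the results stated in the Introduction.

\subsection{A switching algorithm}\label{Sec:Switch}
The feedback runs through stages $j=0,1,2,\dots$, with parameters $(\ell_j,g_j,\alpha_j)$. We denote the corresponding energies by $\EE_j$.

Stage $0$ handles large data with small gains. Since $\|y\|^2\le CE$, there is $R$ such that $E\le\bar E$ and $g\le1$ imply $\EE\le R$. We set $\ell_0=\eta_R$ and choose $g_0,\alpha_0\in(0,1]$ with
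$$C_R\sqrt R\,\big(g_0/\ub(\ell_0)+\alpha_0\big)\le\delta\,.$$

The later stages do not depend on $\bar E$. Let $\eta_1$ and $C_1$ be the constants of Proposition \ref{decay} for $R=1$. The function $x^2\ub(x)$ is continuous, strictly increasing and zero at $x=0$. We can therefore define, for $j\ge1$,
$$\ell_1=\eta_1\,,\qquad\ell_j^2\,\ub(\ell_j)=2^{1-j}\ell_1^2\,\ub(\ell_1)\,,\qquad
g_j=\frac{\eta_1}{\ell_j^2}\,,\qquad\alpha_j=1\,,\qquad r_j=2^{1-j}r_1\,,$$
where $r_1\in(0,1]$ satisfies $C_1r_1(g_1/\ub(\ell_1)+1)\le\delta$. The lengths $\ell_j$ decrease to zero, and $r_jg_j/\ub(\ell_j)$ does not depend on $j$. Since $\ub$ is nondecreasing, $g_{j+1}\le2g_j$.

\begin{algorithm}
\begin{algorithmic}[1]
\State Set $t_0=0$
\For{$j=0,1,2,\dots$}
\State Apply \eqref{law} with parameters $(\ell_j,g_j,\alpha_j)$ from time $t_j$ until $t_{j+1}=\inf\{t\ge t_j:\ \EE_{j+1}(t)\le r_{j+1}^2\}$
\EndFor
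\State If $t_\infty=\lim t_j$ is finite, apply $u=u^e$ for $t\ge t_\infty$
\end{algorithmic}
\caption{}\label{ALG}
\end{algorithm}

A stage may have length zero. A \emph{dissipative solution of the closed loop} is a weak solution, with the control given by Algorithm \ref{ALG}, that satisfies \eqref{en} on each stage with $t_j$ as initial time. If $t_\infty<\infty$, we likewise require $E(t)\le E(t_\infty)$ for $t\ge t_\infty$.

\begin{proof}[Proof of Theorem \ref{main}]
Consider any dissipative solution. The energies are lower semicontinuous in time, so $\EE_j(t_j)\le r_j^2\le1$ whenever $j\ge1$ and $t_j<\infty$. Also $\EE_0(0)\le R$. Hence Proposition \ref{decay} applies on each stage, and our choice of parameters gives $|u-u^e|\le\delta$.

We have $\EE_{j+1}\le C\EE_j$ with $C$ independent of $j$. For $j\ge1$ this follows from \eqref{gy} and $g_{j+1}\le2g_j$, and for $j=0$ from $\EE_1\le CE$. By the switching rule, $\EE_j(t)\ge r_{j+1}^2/C$ on $[t_j,t_{j+1})$. Comparing with Proposition \ref{decay}, we find
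\begin{equation}\label{times}
t_1\le\frac{CC_RR}{g_0r_1^2}\,,\qquad t_{j+1}-t_j\le\frac{4CC_1}{g_j}=C'\ell_j^2\quad\mbox{for }j\ge1\,.
\end{equation}
Thus every stage ends. If $t_\infty<\infty$, then $E(t_\infty)=0$ by lower semicontinuity, and $E$ vanishes afterwards. In all cases,
$$E(t)\le r_j^2=4^{1-j}r_1^2\qquad\mbox{for }t\ge t_j,\ j\ge1\,.$$
Since $\ell_j\to0$, \eqref{times} gives $t_j=o(j)$ uniformly over all solutions. So $E$ decays faster than any exponential.

To construct a solution, apply Proposition \ref{exist} from the state reached at $t_j$, stop at $t_{j+1}$, and repeat. If $t_\infty<\infty$, then $y$ and $L$ tend to zero as $t\to t_\infty$, and we continue by $y=0$. This proves (i).

If (D) holds, then
$$\sum_{j\ge1}\ell_j^2=\int_0^{\ell_1}2x\,\#\{j\ge1:\ell_j\ge x\}\,dx
\le\int_0^{\ell_1}2x\Big(1+\log_2\frac{\ell_1^2\,\ub(\ell_1)}{x^2\,\ub(x)}\Big)dx<\infty\,.$$
By \eqref{times}, $t_\infty$ is bounded by a time $T_*$ independent of the solution, which proves (ii). The last assertion holds because all constants depend on $\nu$ only through $\|\nu_s/\nu\|_\infty$.
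\end{proof}

The equilibrium is also stable. If $E(0)$ is small enough, then $t_j=0$, so that $E\le r_j^2$ at all times and $t_\infty\le C'\sum_{i\ge j}\ell_i^2$. Note also that the controls $u^e$ allowed in Theorem \ref{main} are dense in $L^1$ among all stationary controls with $|u|\le1$. Under (D), the tip can therefore be stopped at a dense set of points of the stationary reachable set studied in \cite{CLL}.

\subsection{Exact controllability}
Since there is no friction, a stopping motion can be run backwards.

\begin{proof}[Proof of Theorem \ref{exact}]
Take $u^e=0$, and let $(y^0,w^0)$ and $(y^1,w^1)$ be the two states. Theorem \ref{main} gives weak solutions with $|u|\le\delta$ that go from $(y^0,w^0)$ and from $(y^1,-w^1)$ to $(0,0)$ in a time $T_*$. Time reversal changes the signs of $w,v,P,L$ and preserves \eqref{eq}. For $T\ge2T_*$, follow the first solution, rest for a time $T-2T_*$, and follow the second solution backwards.
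\end{proof}

\subsection{The exact curvature constraint}
When $|\kappa|\le\omega$ is imposed exactly, the penalty term in \eqref{eq} becomes a reaction moment. Its product with $\kappa-\bar\kappa$ must be nonnegative whenever $|\bar\kappa|\le\omega$. We express this as follows. Let $L^0$ be the angular momentum of the initial state $(y^0,w^0)$. A \emph{weak solution} is a clamped function $y$ with the regularity \eqref{regy}, such that $y(0)=y^0$, $|\kappa|\le\omega$ and
\begin{equation}\label{VI}
\begin{split}
\int_0^\infty\!\!\int\Big\{(\phi L)_{ss}(y-\bar y)_t+\Big(\phi_tL-\phi\big(v\times P+(\varepsilon+\mu)z+\Gamma\big)\Big)(y-\bar y)_{ss}\Big\}&\\
+\int\phi(0)L^0\big(y^0-\bar y(0)\big)_{ss}&\ge0\,.
\end{split}
\end{equation}
Here $\phi\in C_c^\infty([0,1)\times[0,\infty))$ is any nonnegative function of $(s,t)$, and $\bar y\in C^1([0,\infty);W^{2,\infty})$ is any clamped function with $|\kappa^e+\bar y_{ss}|\le\omega$.

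\begin{proof}[Proof of Theorem \ref{hard}]
Take $\nu\equiv N$. The initial energy does not depend on $N$, because the initial state satisfies the constraint. Theorem \ref{main} gives solutions $y_N$, with the same feedback parameters, that vanish after the same time $T_*$.

Their energies are uniformly bounded. Summing \eqref{en} over the stages gives
$$\int_0^\infty\|\psi w_N\|_*^2\,dt\le R/\alpha_0+\sum_{j\ge1}r_j^2\,.$$
Since $g_jr_j$ is bounded, \eqref{Gam} shows that $\Gamma_N$ is bounded in $L^2(0,T_*;H^1)$. Formula \eqref{prod} with $\tilde L=L_N$ and $\tilde y=y_N$ then bounds $\iint f_Nz_N$. By \eqref{W} and \eqref{eq}, $\partial_tL_N$ is bounded in $L^1((0,1)\times(0,T_*))$.

By Helly's theorem and the $H^2$ bound, a subsequence satisfies $L_N(t)\to L(t)$ in $C^1$ for every $t$. We may also assume that $y_N\to y$ in $C([0,T_*];C^1)$ and $\Gamma_N\rightharpoonup\Gamma$ in $L^2(0,T_*;H^1)$. Then $y=0$ for $t\ge T_*$, and the control $u=u^e-\Gamma/b$ satisfies $|u-u^e|\le\delta$. Since $\int(\kappa_N^2-\omega^2)_+^2\le C/N$, convexity gives $|\kappa|\le\omega$.

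By \eqref{prod} with $\tilde L=\phi L_N$ and $\tilde y=y_N-\bar y$, the left-hand side of \eqref{VI} for $y_N$ equals
$$\iint\phi\,N(\kappa_N^2-\omega^2)_+\,\kappa_N\,(\kappa_N-\kappa^e-\bar y_{ss})\ \ge\ 0\,.$$
We let $N\to\infty$. The term $-\iint\phi(\varepsilon+\mu)z_N^2$ is weakly upper semicontinuous. The term $\iint\phi\Gamma_Nz_N=-\iint(\phi\Gamma_N)_s\partial_sy_N$ converges. By Lemma \ref{comp}, every other term is a product of a strongly and a weakly convergent factor, and $L$ is the angular momentum of $(y,y_t)$. Hence $y$ satisfies \eqref{VI}.
\end{proof}

\end{document}
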